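# Rings Determine the Diversity Needed for Resilient Consensus in Networks without Large Clique Subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deploying several variants of hardware or software protects a network because one exploit compromises only one variant. Since variants are costly, the basic design question is how many of them a given network needs. We study this question for consensus in undirected synchronous networks, where an attacker may turn all nodes of any $F$ variants into Byzantine adversaries. We consider networks that contain no subdivision of a fixed complete graph, which includes bounded-degree, planar and bounded-treewidth networks. We assume that they are $(2F+1)$-connected and have at least $3F+1$ nodes, as is necessary. For fixed $F$, we show that there is a single obstruction to using few variants: a long *ring* of small node sets, any two of which, together with a small common hub, disconnect the network. If the longest ring has length $\rho$, the least sufficient number of variants lies between $\rho^{1/(2F)}$ and $O(\rho^{8F^2})$, whatever the size or maximum degree of the network. A polynomial-time algorithm assigns variants within the upper bound. The same holds for proximity networks in the plane, given the node positions. No such characterization holds if only the average degree is bounded.

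## 1. Introduction

Cooperative systems depend on agents that report their states truthfully, and a few compromised agents can keep the others from agreeing. The classical remedy is redundancy. A network of at least $3F+1$ nodes withstands $F$ Byzantine nodes exactly when it is $(2F+1)$-connected [10, 11], and local filtering rules work under stronger robustness conditions [19]. These guarantees count compromised nodes. An exploit, however, applies to every node that runs the vulnerable implementation, so the number of compromised nodes can grow with the network.

Ghawash and Abbas [14] proposed diversity as a substitute for additional links. Nodes receive colors that represent their types, and the adversaries share one color. They gave a condition, mono-chromatic robustness, under which a whole color class can be tolerated, and they considered the number of colors for two special graph classes. They left open attacks on several types and the efficient assignment of colors. Behind both lies a more basic question. Which sparse networks can be protected with few types, and what forces the others to need many?

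We answer this question, up to a polynomial, for Byzantine adversaries and for every class of networks that excludes a subdivision of a fixed complete graph. Such networks may have hubs of arbitrarily large degree. The contributions are the following.

- We introduce *rings* and prove that, for each such class and fixed $F$, the number of types needed to survive the loss of $F$ whole types is polynomially equivalent to the length of the longest ring. This applies to every network in the class that can be protected at all. The lower bound holds for all deterministic protocols.
- We give a polynomial-time algorithm that colors these networks with a number of types polynomial in the optimum. We also give a consensus protocol for the resulting colorings that needs neither node identifiers nor knowledge of the topology.
- We extend the characterization to proximity networks in the plane and show that it fails for general networks of bounded average degree.

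Mitra et al. [21] used diversity for resilient estimation and proved their color allocation problem NP-complete. Connectivity after the loss of color classes was introduced in [17]. Pintér and Varga [24] study the existence of suitable colorings and the complexity of minimizing the number of colors. The disjoint connected dominating sets of [5] yield a bounded number of types, but require connectivity that grows with the network size. The closest structural results concern edge colorings. DeVos, Johnson and Seymour [9] partition the edges of a $(2k+1)$-edge-connected graph into boundedly many sets, each of which leaves a $2k$-edge-connected graph when deleted. Nešetřil, Ossona de Mendez and Zhu [23] determine, up to a polynomial, how many edge colors make every cycle colorful. We know of no earlier characterization of this kind for node cuts.

Section 2 fixes the model, and Section 3 defines safe colorings and rings. Section 4 presents the protocol. Section 5 contains the main theorem, and Section 6 concludes. Proofs are in the appendices.

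## 2. Network Model and Problem Formulation

The network is a connected undirected graph $G=(V,E)$ with $n\ge3$ nodes that communicate in synchronous rounds. Node $i$ has a state $x_i(t)\in\mathbb R$. For $X\subseteq V$, let $N(X)$ be the set of nodes outside $X$ with a neighbor in $X$, and let $N[X]=X\cup N(X)$.

A *cut* is a node set $S$ such that $G-S$ is disconnected. It is *minimal* if no proper subset is a cut. Every node of a minimal cut $S$ has a neighbor in every component of $G-S$.

**Node types.** Each node has a color, and $\Gamma$ is the set of colors in use.

**Normal nodes.** A normal node follows a deterministic protocol. It knows $\Gamma$, the bound $F$ below, its own color and the true colors of its neighbors. Our impossibility results hold even if it also knows its identity and the entire colored graph.

**Adversarial nodes.** Adversaries are Byzantine: they may collude and send different messages to different neighbors. Our positive results therefore also cover the malicious adversaries of [14].

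**Scope of the threat.** The adversaries carry at most $F\ge1$ colors in total. Their number is unrestricted, and normal nodes do not know which colors are affected.

### 2.1 Objective: Resilient Consensus with Few Types

Let $m$ and $M$ be the smallest and largest initial states of normal nodes. A protocol achieves *resilient consensus* if, for all initial states and all admissible attacks,

1. the states of the normal nodes converge to a common limit, and
2. these states remain in $[m,M]$ at all times.

Let $\tau_F(G)$ be the least number of colors in a coloring of $G$ for which some protocol achieves resilient consensus. We want to estimate $\tau_F(G)$ and to construct a corresponding coloring.

## 3. Diversity and the Structure of Cuts

**Definition 1** (*Safe coloring*). Let $s\ge1$. A coloring is *$s$-safe* if it uses at least $s+1$ colors and every cut carries at least $s+1$ colors. For an $(s+1)$-connected graph $G$, let $\chi_s(G)$ be the least number of colors in an $s$-safe coloring.

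Equivalently, whenever $D$ is a union of at most $s$ color classes, $V\setminus D$ is a nonempty connected dominating set. Indeed, in a safe coloring $D$ is neither $V$ nor a cut, and if $v\in D$ had no neighbor outside $D$, then $D\setminus\{v\}$ would be a cut. Conversely, no cut is disjoint from a connected dominating set.

**Definition 2** (*Ring*). An *$s$-ring of length $r$* consists of pairwise disjoint node sets $Z,P_1,\dots,P_r$ such that

1. each $P_i$ is nonempty and $|Z|+|P_i|\le s$, and
2. $Z\cup P_i\cup P_j$ is a cut whenever $i\ne j$.

We call $Z$ the *hub*, which may be empty, and the sets $P_i$ the *segments*. Let $\rho_s(G)\ge1$ be the largest length of an $s$-ring.

If two segments carry the same set of colors, their cut has at most $s$ colors. With $q$ colors there are at most $q^s$ nonempty color sets of size at most $s$. Hence every $(s+1)$-connected graph satisfies
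$$\chi_s(G)\ge\rho_s(G)^{1/s}.\tag{1}$$

**Definition 3** (*$h$-sparse network*). A graph is *$h$-sparse* if it contains no subdivision of the complete graph $K_h$.

Graphs of maximum degree $\Delta$ are $(\Delta+2)$-sparse. Planar graphs are $5$-sparse, and graphs without a $K_h$ minor are $h$-sparse.

### 3.1 Examples

Place $n\ge 2s+2$ nodes on a circle and join each to the $s$ nearest nodes on either side. This graph is $2s$-connected. Runs of $s$ consecutive nodes with gaps between them form a ring of length $\lfloor n/(s+1)\rfloor$ with empty hub. The required number of colors therefore grows with $n$.

A wheel is planar and $3$-connected. Its center, together with pairwise nonadjacent rim nodes, forms a $2$-ring of length $\lfloor(n-1)/2\rfloor$. This is why rings are allowed a hub.

In an $(s+1)$-connected graph, $Z\cup P_1\cup P_j$ contains a minimal cut that meets both $P_1$ and $P_j$. So $\rho_s$ is bounded if the degrees are bounded and every minimal cut of at most $2s$ nodes has bounded diameter in $G$. For $s=2$, the honeycomb lattice on a large $L\times L$ torus is an example, although it is only $3$-connected.

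## 4. Resilient Consensus Protocol for Safe Colorings

The protocol treats each color class as one virtual agent and floods its value once for every possible set of suspect colors. For each $c\in\Gamma$ and each $F$-element set $B\subseteq\Gamma\setminus\{c\}$, node $i$ keeps a register $z_i^{c,B}$, initially $-\infty$. Missing or malformed messages are read as $-\infty$. At time $t$, node $i$ performs the following steps.

1. It computes $a_i^c(t)=\min_B z_i^{c,B}(t)$ for every color $c$.
2. It sets $r_i(t)$ to the maximum of $x_i(0)$ and the $(F+1)$-th largest of the numbers $a_i^c(t)$. It sets $\underline x_i(t)$ to the $(2F+1)$-th largest of these numbers.
3. It sets $z_i^{c,B}(t+1)$ to the maximum of $z_i^{c,B}(t)$, the values $z_j^{c,B}(t)$ reported by neighbors whose color is not in $B$, and, if its own color is $c$, the value $r_i(t)$.
4. It runs a second copy of steps 1–3 with input $-x_i(0)$. It lets $\overline x_i(t)$ be the negative of that copy's value $\underline x_i(t)$, and sets
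$$x_i(t)=\max\{\underline x_i(t),\ \min\{x_i(0),\overline x_i(t)\}\}.$$

Unlike the single-state rule of [14], this protocol uses several registers per node. Their number depends only on $|\Gamma|$ and $F$.

### 4.1 Analysis

**Theorem 4.1.** *Resilient consensus is achievable on a colored network if and only if $|\Gamma|\ge3F+1$ and the coloring is $2F$-safe. In that case the protocol above achieves it.*

These are the known conditions for agreement and reliable communication against general adversary structures [12, 18], specialized to colors. Appendix A gives a direct proof for our asymptotic setting.

Splitting a color class preserves safety. Hence $\tau_F(G)$ is finite exactly when $G$ is $(2F+1)$-connected and $n\ge3F+1$, and then
$$\tau_F(G)=\max\{3F+1,\ \chi_{2F}(G)\}.\tag{2}$$

## 5. Construction and Properties of Safe Colorings

Our main result is a converse to (1). Safety is a condition on cuts of every size, of which there may be exponentially many. Rings involve only cuts of at most $2s$ nodes, yet they control the number of colors.

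**Theorem 5.1.** *For all fixed $s,h\ge1$ there is a constant $C$ such that every $(s+1)$-connected $h$-sparse graph satisfies*
$$\rho_s(G)^{1/s}\ \le\ \chi_s(G)\ \le\ C\rho_s(G)^{2s^2}.$$
*An $s$-safe coloring with at most $C\rho_s(G)^{2s^2}\le C\chi_s(G)^{2s^3}$ colors can be computed in polynomial time.*

The proof, in Appendix B, has three parts. First, we select at least $s+1$ nodes from each minimal cut of bounded size, in such a way that few colors make every selected set fully multicolored. This is where rings enter. Second, any $s$ of the resulting color classes contain only large cuts, and sparsity provides many disjoint ways to connect the rest of the network through them. Third, a rounding procedure refines the coloring to protect all these connections at once.

Combining the theorem with (2) gives the answer for consensus.

**Corollary 5.2.** *Fix $F$ and $h$. Every $(2F+1)$-connected $h$-sparse network with $n\ge3F+1$ satisfies*
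$$\rho_{2F}(G)^{1/(2F)}\le\tau_F(G)\le C(F,h)\,\rho_{2F}(G)^{8F^2}.$$
*In particular, a family of such networks can be protected with a bounded number of types if and only if its $2F$-rings have bounded length.*

For instance, the honeycomb networks of Section 3.1 tolerate the loss of a whole type with a bounded number of types, at the least possible connectivity. A $(4F+1)$-connected network has $\rho_{2F}=1$, so if it is $h$-sparse, a bounded number of types always suffices. For $F=1$ this includes all $5$-connected planar networks. By the first example of Section 3.1, connectivity $4F$ gives no such guarantee.

Networks formed by proximity may contain large cliques, but they obey the same law.

**Theorem 5.3.** *Let $G$ be $(s+1)$-connected, with distinct points of the plane as nodes, two nodes being adjacent exactly when their distance is at most $1$. Then the bounds of Theorem 5.1 hold with $C$ depending only on $s$. For fixed $s$, the coloring can be computed in polynomial time from the node positions.*

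The sparsity hypothesis cannot be weakened to a bound on the number of links.

**Theorem 5.4.** *For all $s,N\ge1$ there is an $(s+1)$-connected graph with average degree at most $2s+3$, $\rho_s\le2$ and $\chi_s\ge N$.*

Both theorems are proved in Appendix B.

## 6. Conclusions

For networks without large clique subdivisions, and for proximity networks in the plane, the diversity needed against Byzantine attacks on whole types is determined up to a polynomial by the longest ring. Once such a network is $(2F+1)$-connected, a designer who wants a bounded number of types has to eliminate long rings and nothing else.

Our constants are large and the exponents are not optimized, so the theorem is a structural result and does not yet give practical numbers of types. It remains open whether $\tau_F$ has a constant-factor approximation on these networks. It is also open which obstruction governs malicious adversaries, who must send the same message to all neighbors.

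## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 4.1

**Necessity.** We use the covering argument of [11]. Given $E^*\subseteq E$, make copies $v^0,v^1$ of each node, with inputs $0$ and $1$. For $uv\in E$ and $b\in\{0,1\}$, join $u^b$ to $v^{1-b}$ if $uv\in E^*$, and to $v^b$ otherwise. Run the protocol on this graph, with both copies of $v$ executing the code of $v$.

Let $D$ carry at most $F$ colors. Choose one copy of each node outside $D$ so that adjacent nodes have adjacent copies. The chosen copies behave exactly as the normal nodes of an execution on $G$ with adversary set $D$.

If $|\Gamma|\le3F$, partition $V$ into nonempty sets $V_1,V_2,V_3$ with at most $F$ colors each. Let $E^*$ be the edges between $V_1$ and $V_3$. The choices $(V_1\cup V_2)^0$ and $(V_2\cup V_3)^1$ show that $V_1^0$ stays at $0$ and $V_3^1$ stays at $1$. The choice $V_1^0\cup V_3^1$ then violates agreement.

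If a cut $S$ has at most $2F$ colors, split it into $S_1,S_2$ with at most $F$ colors each. Split $V\setminus S$ into nonempty sets $L,R$ with no edges between them. Let $E^*$ be the edges between $S_1$ and $R$. The choices $(V\setminus S_1)^0$ and $(V\setminus S_1)^1$ show that $L^0$ stays at $0$ and $R^1$ stays at $1$. The choice $(L\cup S_1)^0\cup R^1$ violates agreement.

**Sufficiency.** Step 2 is a real-valued form of Bracha's amplification rule [3]. Let $A$ be a set of $F$ colors that includes all adversarial colors, and call the other colors *clean*. There are at least $2F+1$ clean colors. For clean $c$, let $R_c(t)$ be the maximum of $r_i(t)$ over the nodes of color $c$. At normal nodes, all quantities in steps 1–3 are nondecreasing.

Let $i$ be normal and $c$ clean. The register $z_i^{c,A}$ listens only to normal nodes, so induction gives
$$a_i^c(t+1)\le z_i^{c,A}(t+1)\le R_c(t).$$
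Any $F+1$ colors include a clean one. A second induction therefore gives $r_i(t)\le M$ and $\underline x_i(t)\le M$.

For each $F$-set $B\not\ni c$, the nodes with colors outside $A\cup B$ are normal. They form a connected dominating set and include all nodes of color $c$. Hence $z_i^{c,B}(t+n)\ge R_c(t)$, and so $a_i^c(t)\to R_c(\infty)$.

Let $x^*$ be the $(F+1)$-th largest of the clean limits $R_c(\infty)$. By step 2, $\lim r_i(t)\ge x^*$ for every normal $i$, so all clean limits are at least $x^*$. Thus at least $2F+1$ of the numbers $\lim_t a_i^c(t)$, $c\in\Gamma$, are at least $x^*$, and at most $2F$ exceed it. It follows that $\underline x_i(t)\to x^*$.

Symmetrically, $\overline x_i(t)\ge m$, and $\overline x_i(t)$ tends to a limit $x_*$ independent of $i$. At most $F$ clean classes contain an input above $x^*$, and at most $F$ contain an input below $x_*$. Some clean class does neither, so $x_*\le x^*$. Step 4 now gives $x_i(t)\in[m,M]$ and $x_i(t)\to x^*$. ∎

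## Appendix B. Proofs for Section 5

### B.1 Tools

In B.1–B.5, the graph $G$ is $(s+1)$-connected and $h$-sparse, $\rho=\rho_s(G)$ and $\ell=2^s$. Constants in $O(\cdot)$ depend only on $s$ and $h$. We use five known results.

**(T1)** There is an integer $K=K(s,h)\ge1$ with the following property. Let $\mathcal X$ be a family of disjoint node sets, each inducing a connected subgraph of radius at most $\ell$. Suppose some distinct pairs of members are joined by paths, one per pair, whose interiors are disjoint from each other and from all members. Then there are at most $K|\mathcal X|$ such pairs.

To see this, keep only the members and the paths, and replace each path by an edge. The resulting graph is $h$-sparse, and the pairs form a depth-$\ell$ minor of it. Such minors have bounded edge density because $h$-sparse graphs have bounded expansion [22].

**(T2)** One can compute in polynomial time a coloring with $O(1)$ colors in which any $s$ classes induce a graph of tree-depth at most $s$ [22]. Such a graph has no path with more than $\ell$ nodes.

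**(T3)** For fixed $k$, one can compute in polynomial time a rooted tree decomposition of $G$ with the properties below [8]. For a tree vertex $t$, let $B_t$ be its bag, and let $A_t$ be the intersection of $B_t$ with the parent's bag (empty at the root). Let $V_t$ be the union of the bags in the subtree of $t$, and let $W_t=V_t\setminus A_t$.

- We have $|A_t|\le k$, the graph $G[W_t]$ is connected, and $N(W_t)=A_t$.
- Suppose $V=X\cup Y$, $|X\cap Y|\le k$, and no edge joins $X\setminus Y$ to $Y\setminus X$. Then $X$ or $Y$ contains at most $p=(k+1)^5$ nodes of $B_t$.

Note that $V_t$ is the disjoint union of $B_t$ and the sets $W_c$, where $c$ ranges over the children of $t$.

**(T4)** Call a set of terminals in a graph *$j$-element-connected* if no two of them can be separated by deleting fewer than $j$ edges and nonterminals. For any edge between two nonterminals, its deletion or its contraction preserves this property [16, 6].

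**(T5)** Suppose that for every partition $\mathcal P$ of the vertices of a hypergraph, at least $j(|\mathcal P|-1)$ hyperedges meet more than one part. Then each hyperedge of size at least two can be shrunk to two of its vertices so that the resulting multigraph has $j$ edge-disjoint spanning trees [13]. Matroid intersection finds such a choice in polynomial time.

We fix
$$b=2K+2,\qquad g=(2s+3)K,\qquad k=g^2b.$$

### B.2 Small cuts

Take the decomposition (T3). Let $\mathcal S$ be the family of minimal cuts with at most $k$ nodes. Each has at least $s+1$ nodes. Define
$$R_t=A_t\ \cup\ \bigcup\{S\cap V_t:\ S\in\mathcal S,\ |S\cap V_t|\le s\}.$$

**Lemma B.1.** *For every tree vertex $t$, $|R_t|=O(\rho^s)$.*

*Proof.* Call the sets $S\cap V_t$ in this union *traces*. It suffices to show that there are $O(\rho^s)$ distinct traces.

For each trace, fix a cut $S$ that produces it. Define $f:V\setminus S\to\{0,1\}$ to be $0$ on one component of $G-S$ and $1$ on the others. Group the traces according to their size, the set $S\cap A_t$, and the restriction of $f$ to $A_t\setminus S$. There are at most $(s+1)3^k$ groups.

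Let $\mu=(2Ks+1)(\rho+1)$, and suppose a group has more than $s!\,\mu^s$ traces. By the Erdős–Rado sunflower lemma, it contains traces $Z\cup P_1,\dots,Z\cup P_\mu$, where $Z$ and the nonempty sets $P_i$ are pairwise disjoint. These traces agree on $A_t$, so each $P_i\subseteq W_t$. By (T1), the union of the $P_i$ spans at most $Ks\mu$ edges. Turán's theorem then gives $\rho+1$ of the sets $P_i$ with no edges between them.

Take two of these, $P_i$ and $P_j$, with functions $f_i$ and $f_j$, and put $T=Z\cup P_i\cup P_j$. Both functions are defined on $V_t\setminus T$. Let $Q$ be the subset of $V_t\setminus T$ on which they differ. They agree on $A_t\setminus T$, so $Q\subseteq W_t$ and $N(Q)\subseteq V_t$. Each function is constant along edges within its domain. Hence $N(Q)\subseteq T$.

A node $v\in P_i$ has neighbors $u,u'$ with $f_i(u)\ne f_i(u')$, because its cut is minimal. They lie in $V_t\setminus T$, since $v\in W_t$ and $v$ has no neighbor in $P_j$. The node $v$ is in the domain of $f_j$, so $f_j(u)=f_j(v)=f_j(u')$. Exactly one of $u,u'$ therefore lies in $Q$, and $T$ is a cut.

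We have found a ring of length $\rho+1$, a contradiction. ∎

For $S\in\mathcal S$, choose a deepest tree vertex $t(S)$ with $|S\cap V_{t(S)}|\ge s+1$, and put $S^*=S\cap V_{t(S)}$. Let $\Lambda$ be the graph on $V$ in which two nodes are adjacent when they lie in a common set $S^*$.

**Lemma B.2.** *Every nonempty $X\subseteq V$ contains a node with $O(\rho^s)$ $\Lambda$-neighbors in $X$.*

*Proof.* Choose a deepest $t$ for which $X'=X\cap(V_t\setminus R_t)$ is nonempty. The root qualifies, because its set $R_t$ is empty. For every child $c$ of $t$ we have $X\cap V_c\subseteq R_c$.

*Step 1: the relevant edges.* Suppose $x\in X'\cap S^*$. Since $x\notin R_t$, we have $x\in W_t$ and $|S\cap V_t|\ge s+1$. The first fact makes $t(S)$ comparable with $t$ in the tree. The second prevents it from being a proper ancestor of $t$. So either $t(S)=t$, or $S^*\subseteq V_c$ for a child $c$ of $t$.

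All $\Lambda$-neighbors of $x$ in $X$ thus lie in $X'\cup R_t$. By Lemma B.1, it suffices to find a node of degree $O(\rho^s)$ in $\Lambda[X']$. Let $\mathcal S'$ consist of the cuts $S\in\mathcal S$ that meet $X'$ and have $t(S)=t$. Each edge of $\Lambda[X']$ is of one of two kinds:

- a *child edge*, with both ends in $X\cap V_c\subseteq R_c$ for some child $c$;
- a *cut edge*, with both ends in $S^*$ for some $S\in\mathcal S'$.

*Step 2: the cuts in $\mathcal S'$ are local.* Let $G_t$ be obtained from $G[B_t]$ by making $A_t$, and $A_c$ for each child $c$, into cliques. A path of $G$ with ends in $B_t$ and interior outside $B_t$ has its ends adjacent in $G_t$. Call a node of $B_t$ *low* if its degree in $G_t$ is at most $p+k+k^2$.

Let $S\in\mathcal S'$. Every component of $G-S$ has a neighbor in $S\cap X'\subseteq W_t$, so it meets $V_t$. It cannot lie inside any $W_c$, since then $S\subseteq V_c$, contrary to the choice of $t(S)$. Hence every component meets $B_t$.

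By (T3), we can fix a component $L_S$ with $|N[L_S]\cap B_t|\le p$. It has three properties.

(a) *The set $L_S\cap B_t$ is connected in $G_t$, and each node of $S\cap B_t$ has a $G_t$-neighbor in it.* This follows from the observation about paths.

(b) *Every $v\in L_S\cap B_t$ is low.* If $v\in A_c$ and $W_c$ misses $S$, then $W_c\subseteq L_S$ and $A_c\subseteq N[L_S]$. So each $G_t$-neighbor of $v$ lies in $N[L_S]\cap B_t$, in $A_t$, or in $A_c$ for one of the at most $k$ children with $W_c\cap S\neq\emptyset$.

(c) *If $S$ meets $W_c$, then $A_c$ contains a node $v\in L_S$ and another node $w$ such that at most $k$ children $c'$ have $v,w\in A_{c'}$.* Every component of $G-S$ meets both $V_c$ and $B_t$, so it meets $A_c$. Take $v$ in $L_S$ and $w$ in another component. Then $S$ must meet $W_{c'}$ whenever $v,w\in A_{c'}$.

For $v\in B_t$, let $Y(v)$ be the union of the sets $S^*$ over all $S\in\mathcal S'$ with $v\in L_S$. By (a) and (b), every node of every such $L_S\cap B_t$ is reached from $v$ by a $G_t$-path of at most $p$ low nodes. There are $O(1)$ such nodes, so (a) gives $|Y(v)\cap B_t|=O(1)$.

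By (c), each of these low nodes accounts for at most $k(p+k+k^2)$ children. So these cuts together meet only $O(1)$ sets $W_c$. Also $S\cap V_c\subseteq R_c$, because $|S\cap V_c|\le s$. Therefore $|Y(v)|=O(\rho^s)$.

*Step 3: a node of small degree.* Suppose first that some $x\in X'$ lies in $W_c$ for a child $c$. Its child edges end in $R_c$. By (c), its cut edges end in $\bigcup_{v\in A_c}Y(v)$. Its degree is thus $O(\rho^s)$.

We may now assume $X'\subseteq B_t$. Every child edge then lies in some $A_c$ and is an edge of $G_t$. If some $x\in X'$ is low, then by (a) its cut edges end in the sets $Y(v)\cap B_t$, where $v$ is one of its $O(1)$ neighbors in $G_t$. Its degree is $O(1)$.

Finally, suppose that no node of $X'$ is low. We show that $\Lambda[X']$ has $O(|X'|)$ edges, which gives a node of degree $O(1)$.

Assign each child edge to a child $c$ such that $A_c$ contains it. A child receives at most $k^2$ edges, and one of them can be routed as a path through $W_c$. By (T1) there are at most $k^2K|X'|$ child edges.

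For each cut edge $e$, fix a cut $S\in\mathcal S'$ with $e\subseteq S^*$, put $L_e=L_S$, and fix $v_e\in L_e\cap B_t$. The ends of $e$ are joined by a path through $L_e$, and $L_e$ misses $X'$ by (b).

If $L_e$ meets $L_f$, then $(L_e\cup L_f)\cap B_t$ is a connected set of at most $2p$ low nodes in $G_t$. Given $e$, this leaves $O(1)$ choices for $v_f$, and then $O(1)$ choices for $f\subseteq Y(v_f)\cap B_t$. So a constant fraction of the cut edges have pairwise disjoint sets $L_e$. By (T1) there are $O(|X'|)$ cut edges. ∎

### B.3 Large cuts

The combination of (T4) and (T5) below was used for Steiner tree packing in planar and minor-free graphs in [1]. Excluding only a subdivision requires a different counting argument.

**Lemma B.3.** *Let $U\subsetneq V$. Suppose that $G[U]$ has no path with more than $\ell$ nodes, every node of $U$ has a neighbor outside $U$, and every cut contained in $U$ has more than $k$ nodes. Then one can compute in polynomial time a multigraph $H_U$ on the components of $G-U$ with the following properties.*

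1. *It has $s+1$ edge-disjoint spanning trees.*
2. *Its edges are represented by pairwise disjoint paths in $G[U]$, each adjacent to the two components joined by its edge.*

*Proof.* Contract the components of $G-U$ to terminals. We may assume there are at least two. Every remaining edge has an end in $U$, so the terminals are $(k+1)$-element-connected.

Apply (T4) until no edge joins two nonterminals. The result is a bipartite graph $\mathcal B$ whose nonterminals, called *pieces*, are disjoint connected subsets of $U$. Each piece has radius at most $\ell$ and is adjacent to a terminal. Any set of pieces that separates two terminals in $\mathcal B$ has more than $k$ members.

Let $\mathcal P$ be a partition of the terminals into at least two parts, and let $\mathcal Y$ be the set of pieces adjacent to more than one part. Then $\mathcal B-\mathcal Y$ has at least $|\mathcal P|$ components, and each contains a terminal. They correspond to disjoint connected node sets $Q$ of $G$, each adjacent to more than $k$ pieces of $\mathcal Y$.

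For each $Q$, attach these pieces to $G[Q]$ as pendant vertices, using one edge of $G$ per piece. Let $T_Q$ be a minimal tree containing them. Its leaves are exactly these pieces.

Suppose $c_1$ of the trees have a node of degree at least $g$. From such a node, $g$ internally disjoint paths lead to distinct pieces. Applying (T1) to $\mathcal Y$ and one such node per tree gives $gc_1\le K(|\mathcal Y|+c_1)$. Hence $c_1\le|\mathcal Y|/(2s+2)$.

The other $c_2$ trees have all degrees below $g$. Root each of them, and repeatedly remove a deepest rooted subtree that contains at least $b$ pieces. Such a subtree contains fewer than $gb$ pieces. Since $k=g^2b$, each tree yields $g$ disjoint subtrees with at least $b$ pieces each.

Process these $gc_2$ subtrees in turn. In each, choose a path between two pieces that have not yet been joined by a chosen path. Such a pair exists, since otherwise $b$ pieces would already have $\binom b2>Kb$ joined pairs, contrary to (T1). Applying (T1) at the end gives $gc_2\le K|\mathcal Y|$, so $c_2\le|\mathcal Y|/(2s+3)$.

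Thus $|\mathcal P|\le c_1+c_2\le|\mathcal Y|/(s+1)$. Regard each piece as a hyperedge on its adjacent terminals and apply (T5). Represent each resulting edge by a path inside its piece. ∎

### B.4 Protecting many graphs at once

The next lemma adapts iterative refinement [20], followed by the coloring of a conflict graph as in [2]. Here $s$ colors fail together, and an edge may depend on several nodes.

**Lemma B.4.** *Consider a family of multigraphs, each with $s+1$ edge-disjoint spanning trees. Every edge $e$ has a nonempty support $\sigma(e)\subseteq V$ of size at most $\ell$. Supports within one multigraph are disjoint, and each node lies in at most $d\ge1$ supports overall. Then one can compute in polynomial time a coloring of $V$ with $O(d^2)$ colors such that, for any set of at most $s$ colors, each multigraph is connected by the edges whose supports avoid these colors.*

*Proof.* Put $a=2\ell s(s+1)$, $\omega=s+\frac12$ and $L=d\binom as$. We maintain a list of *tasks* $(H,I)$, where $H$ is a multigraph with supports and $I$ is an $s$-subset of $\{1,\dots,a\}$. Initially the list contains every pair with $H$ in the given family. Loops and one-vertex tasks are always discarded.

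Each node $v$ has a probability vector $\pi_v$ on $\{1,\dots,a\}$. Some nodes will become *fixed* at unit vectors. In a task $(H,I)$, put
$$y_e=1-\sum_{v\in\sigma(e)}\pi_v(I).$$
Consider the polytope of all $\pi$ that respect the fixed nodes and satisfy, in every task, $y_e\ge0$ for all edges and
$$\sum_{e\text{ between parts of }\mathcal P}y_e\ \ge\ \omega(|\mathcal P|-1)\quad\text{for every partition }\mathcal P\text{ of }V(H).\tag{3}$$
Initially the uniform vectors are feasible. They give $y_e\ge1-1/(2s+2)$, and at least $(s+1)(|\mathcal P|-1)$ edges run between the parts.

While tasks remain, compute an extreme point $\pi$ and fix every node whose vector is integral. Then perform one of the following operations.

1. Delete an edge with $y_e=0$.
2. Contract an edge with $y_e=1$ whose support is entirely fixed.
3. Remove a task with at most $L$ edges, and record the union of its supports as a *block*.
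4. If (3) is tight for a partition with $1<|\mathcal P|<|V(H)|$, replace the task by $(H/\mathcal P,I)$ and the tasks $(H[P],I)$ for $P\in\mathcal P$. Here $H/\mathcal P$ has each part contracted to a vertex.

Each operation keeps $\pi$ feasible. For the tasks $H[P]$ in operation 4, refine $\mathcal P$ inside $P$ and subtract the tight equation from (3). No operation duplicates an edge, so each node lies in at most $L$ supports over all current and removed tasks.

*Some operation always applies.* Suppose none does, and let $\nu$ be the number of unfixed nodes. An edge with entirely fixed support has $y_e\in\{0,1\}$, so every support contains an unfixed node. There are thus at most $\nu L$ edges, and therefore fewer than $\nu$ tasks.

Consider the perturbations of $\pi$ that change only positive coordinates of unfixed nodes and preserve each node's total. They form a space of dimension at least $\nu$. The only other tight constraints they can affect are the inequalities (3) for partitions into singletons, at most one per task. Some nonzero perturbation preserves these as well. Small multiples of it are feasible with either sign, contradicting extremality.

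*Running time.* Operations 1–3 remove edges. Operation 4 decreases $\sum(|V(H)|-2)$, summed over the tasks, and no operation increases this sum. So there are polynomially many operations.

Cunningham's algorithm [7] finds a partition with at least two parts that minimizes the left side of (3) divided by $|\mathcal P|-1$. This gives a separation oracle, so the ellipsoid method finds an extreme point in polynomial time [15]. Running the same algorithm with each pair of vertices identified finds a partition for operation 4, if one exists.

*The coloring.* Let $\alpha(v)$ be the value at which $v$ was fixed, or any value if it was never fixed. Each node lies in at most $L$ blocks, each of size at most $\ell L$. So a greedy coloring $\beta$ with at most $\ell L^2$ colors is injective on every block. We use $(\alpha,\beta)$, which has at most $a\ell L^2=O(d^2)$ colors.

Given at most $s$ of these colors, choose $I$ to contain their first coordinates. Call an edge *live* if its support avoids the given colors. We show, backwards through the operations, that every task with this $I$ is connected by its live edges.

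In a removed task, (3) and $y_e\le1$ imply that every edge cut has at least $s+1$ edges. At most $s$ nodes of its block have the given colors, and its supports are disjoint. So at most $s$ of its edges are not live, and the live edges connect it.

An edge contracted in operation 2 is live, because $\alpha(v)\notin I$ on its support. Undoing operation 1, 2 or 4 therefore preserves connectedness. This proves the claim for the original multigraphs. ∎

### B.5 Proof of Theorem 5.1

The lower bound is (1).

For the upper bound, choose $s$ neighbors of each node $v$. Let $\Lambda'$ be the union of the cliques formed by each $v$ with its chosen neighbors. For any $X\subseteq V$, the nodes $v\in X$ contribute at most $(s+1)^2|X|$ edges to $\Lambda'[X]$. Assign each other edge to a node $v\notin X$ that contributes it. Such a node receives at most $s^2$ edges, and one of them can be routed through it. By (T1), $\Lambda'[X]$ has $O(|X|)$ edges.

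Together with Lemma B.2, this shows that $\Lambda\cup\Lambda'$ has degeneracy $O(\rho^s)$. Color it greedily, and let $\varphi$ be the product of that coloring with the coloring from (T2). Then $\varphi$ has $q=O(\rho^s)$ colors. Every closed neighborhood and every cut in $\mathcal S$ carries at least $s+1$ of them.

Every cut of at most $k$ nodes contains a member of $\mathcal S$. Hence each union $U$ of $s$ classes of $\varphi$ satisfies the hypotheses of Lemma B.3. Apply Lemma B.4 to all the multigraphs $H_U$, with the node sets of the representing paths as supports and $d=q^{s-1}$. Let $\psi$ be the resulting coloring. The product $(\varphi,\psi)$ has $O(q^{2s-1})=O(\rho^{2s^2})$ colors.

Let $D$ be a union of at most $s$ of its classes. Then $D$ is contained in one of the sets $U$. By Lemma B.4, the components of $G-U$ are joined to one another by paths that avoid $D$. Every node of $U$ has a neighbor outside $U$. So $V\setminus D$ is connected and dominating, and the coloring is $s$-safe.

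The family $\mathcal S$ can be listed in time $n^{k+O(1)}$, and there are at most $n^s$ sets $U$. All steps therefore take polynomial time for fixed $s$ and $h$. The bound in terms of $\chi_s(G)$ follows from (1). ∎

### B.6 Proof of Theorem 5.3

We use a sparsification familiar from topology control (compare [4]). Scan the edges in order of nondecreasing length. Keep $uv$ unless the edges kept so far contain $2s+1$ internally disjoint $u$–$v$ paths. By induction, at every stage the kept graph and the scanned graph have the same components after the deletion of any set of at most $2s$ nodes. The final graph $G'$ is therefore $(s+1)$-connected and has the same $s$-rings as $G$.

Divide the plane around a node $v$ into seven equal sectors. Suppose that $2s+2$ kept edges at $v$ lie in one sector, and let $vu$ be the last one scanned. For each other such edge $vw$, we have $|vw|\le|vu|$ and an angle below $60^\circ$ at $v$. Hence $|wu|<|vu|$, so $wu$ is an edge that was scanned earlier.

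The scanned graph thus already had $2s+1$ internally disjoint $v$–$u$ paths. By the invariant and Menger's theorem, so did the kept graph. This contradicts the decision to keep $vu$.

So $G'$ has maximum degree at most $7(2s+1)$, and Theorem 5.1 applies to it. A coloring that is $s$-safe for $G'$ is also $s$-safe for $G$. The lower bound is again (1). ∎

### B.7 Proof of Theorem 5.4

Let $H$ be a triangle-free graph with chromatic number at least $\max\{N,3\}$, such as a Mycielski graph. Form a clique on $V(H)\cup Y$, where $Y$ is a set of $s-1$ new nodes. For each edge $uv$ of $H$, add $j$ further nodes adjacent exactly to $Y\cup\{u,v\}$. As $j$ grows, the average degree tends to $2s+2$, so it is at most $2s+3$ for large $j$.

The minimal cuts are exactly the sets $Y\cup\{u,v\}$ with $uv\in E(H)$. The graph is thus $(s+1)$-connected, and every $s$-safe coloring is a proper coloring on $H$. Hence $\chi_s\ge N$.

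Suppose there is a ring with three segments. Every cut contains $Y$, so the hub contains $Y$. The size condition then forces the hub to equal $Y$ and the segments to be single nodes. These nodes form a triangle in $H$, which is impossible. Hence $\rho_s\le2$. ∎
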